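# How Much Malicious Error Can Every Efficient Learner Be Made to Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns and Li showed that any polynomial-time distribution-free learning algorithm using $s$ examples can be made to tolerate malicious errors at a rate of order $\min(\epsilon,(\ln s)/s)$. We determine exactly when this can be improved. For every growth rate $\lambda$ satisfying a mild regularity condition, $\ln s$ can be replaced by $\lambda(s)$ for all polynomially learnable classes *if and only if* circuits of size $n$ with $\lambda(n)$ unknown bits are polynomially learnable from error-free examples.

The proof constructs one class that is hardest for every $\lambda$. It has Vapnik-Chervonenkis dimension $\Theta(n)$ and is efficiently learnable from an optimal number of examples. If exponentially hard one-way functions exist, then for all but exponentially small $\epsilon$ its best polynomial-time malicious error rate is $\Theta((\epsilon/n)\ln(n/\epsilon))$, whatever hypotheses are used. Under that assumption the Kearns-Li rate is therefore optimal up to a constant factor. With no assumption, a general improvement by a factor $s^{\gamma}$, for any constant $0<\gamma<1$, is possible exactly when all polynomial-size circuits are polynomially learnable.

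## 1 Introduction

In this paper we ask how much tolerance to errors follows from efficient learnability alone. We work in Valiant's distribution-free model [20] with malicious errors [21]: each example is replaced, with probability $\beta$, by one of an adversary's choosing.

Kearns and Li [16] showed that, with unlimited computation, the best tolerable rate for the usual finite classes is $\Theta(\epsilon)$, where $\epsilon$ is the accuracy parameter. For polynomial time they gave one result that applies to every learnable class. If an algorithm needs $s$ examples, it can be rerun until some run meets no error, and this tolerates a rate of order $(\ln s)/s$, up to the limit $\Theta(\epsilon)$ [16, Theorem 12]. For a sample-optimal algorithm and a class of dimension $n$, the rate is

$$\Omega\left(\frac{\epsilon}{n}\ln\frac{n}{\epsilon}\right).$$

This is almost a factor of $n$ below the information-theoretic limit. The method uses nothing about the algorithm except its sample size, so one might expect to do much better. After all, a distribution-free algorithm succeeds on every reweighting of its data, and boosting shows how powerful that property can be. We characterize how much better any method can do. Three themes emerge.

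The first is that the general error rate is governed by the cost of exhaustive search. The logarithm in $(\ln s)/s$ is the number of bits that can be guessed in polynomial time. We prove that it can be replaced by $\lambda(s)$ exactly when known circuits with $\lambda$ unknown bits can be learned without errors (Theorem 9). If exponentially hard one-way functions exist, then even the logarithm is optimal (Theorem 13). We also obtain an unconditional dichotomy (Corollary 10). Either no polynomial factor can be gained in general, or *every* polynomially evaluatable class is efficiently learnable at the optimal rate $\Theta(\epsilon)$.

The second theme is that a single class $U$ is the hardest case, although it is easy by other standards. It is efficiently learnable with optimal sample complexity (Theorem 2). It is also efficiently learnable from statistical queries, and hence with classification noise at any rate below $1/2$ (Theorem 3).

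The third theme is that, when the hypothesis class must be preserved, the same question is equivalent to one in worst-case complexity. The rate $\lambda(s)/s$ is then achievable in general exactly when satisfiability is easy for circuits with $\lambda$ inputs (Theorem 14).

The main idea is to cut a small hole in the positive examples of an arbitrary concept. The position of the hole depends on the $\ell$ unknown bits of the concept, and its expected weight is $O(\ell/n)$. We arrange that *any* set of $cn$ distinct points outside the hole, for a suitable constant $c$, narrows the unknown bits to a short list that can be computed quickly. The modified concept is thus learnable under every distribution. A malicious adversary simply fills the hole, which restores the original problem. The class is built for this purpose, and we make no claim about particular classes such as monomials or halfspaces.

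We close with a survey of related work. The rate $(\ln s)/s$ was recently extended to nasty noise by Blanc et al. [3]. Hopkins et al. [12] give a general conversion that tolerates the optimal rate but is not efficient. Decatur [6] converts statistical query algorithms of tolerance $\tau$ into algorithms for malicious error rate $\Omega(\tau)$.

The closest earlier evidence that $(\ln s)/s$ is optimal comes from parity functions, for which no asymptotically better rate is known. To assume that none exists is to assume the conclusion for one class, and such low-noise assumptions are strong enough to give public-key encryption [1]. For halfspaces, Daniely [5] rules out rates $2^{-\log^{1-\nu}n}$ under a strong assumption on random XOR formulas. Those rates are far above $1/n$.

Several of our ingredients have precedents. Secret keys are encoded in examples by Blum [4], Decatur, Goldreich and Ron [7], and Blanc et al. [3]. Filling the hole is an instance of the method of induced distributions [16]. Our list is computed by sequential decoding of a random tree code, an idea of Wozencraft [22], and its guarantee resembles that of extractor codes [18]. Other borrowed arguments are credited where they occur.

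## 2 Definitions for learning with errors

### 2.1 The learning model

**Classes.** We follow the notation of [16]. A class $C=\bigcup_n C_n$ consists of representations of subsets of domains $X_n$. Points and representations have length polynomial in $n$. All classes are *polynomially evaluatable*: a deterministic polynomial-time algorithm computes $c(x)$ from $c$ and $x$. A class is *recognizable* if its set of representations is decidable in polynomial time.

**Learning.** A target $c\in C_n$ comes with arbitrary distributions $D^+$ and $D^-$ on its positive and negative examples. They are sampled by oracles $POS$ and $NEG$. For a Boolean function $h$, write $D(h)=\Pr_{x\sim D}[h(x)=1]$. We call $h$ *$\epsilon$-good* if $1-D^+(h)<\epsilon$ and $D^-(h)<\epsilon$, and *$\epsilon$-bad* otherwise.

A learning algorithm outputs an $\epsilon$-good hypothesis with probability at least $1-\delta$, for every target and all target distributions. It learns $C$ *by* $H$ if its hypothesis lies in $H$. When no $H$ is named, any Boolean circuit is allowed. Polynomial time means polynomial in $n$, $1/\epsilon$ and $1/\delta$. We write $S_A(\epsilon,\delta)$ for a polynomially bounded, efficiently computable upper bound on the number of oracle calls of $A$.

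**Malicious errors.** On each call, the oracles $POS^\beta_{MAL}$ and $NEG^\beta_{MAL}$ flip an independent coin. With probability $1-\beta$ they behave as $POS$ and $NEG$. Otherwise they return a point chosen by an unbounded adversary who knows the whole history. An algorithm *tolerates rate $\beta$* if it learns from these oracles. It then tolerates all smaller rates, since the adversary may choose to act honestly. We write $E_{MAL}(C,A)$ for the supremum of the rates that $A$ tolerates.

**Statistical queries.** A query of tolerance $\tau$ names a circuit $\psi$ and receives estimates of $D^+(\psi)$ and $D^-(\psi)$ with additive error at most $\tau$. Kearns [15] proved that polynomial-time learning from such queries, with $1/\tau$ polynomial, implies learning with classification noise [2] at any rate up to $\beta_0<1/2$. The running time is then polynomial in $1/(1/2-\beta_0)$ as well.

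### 2.2 Circuits with short keys

**Keyed circuits.** A *keyed circuit of size $n$* is a Boolean circuit $P(k,x)$ with at most $n$ gates, an instance $x\in\{0,1\}^n$, and a key $k\in\{0,1\}^\ell$, where $1\le\ell\le n$. Write $P_k=P(k,\cdot)$. We may *pad* $P$ to any larger size by appending unused instance bits.

An algorithm *predicts* $P$ if, given $P$ and error-free oracles for any $P_k$ under any target distributions, it outputs a $1/4$-good circuit with probability at least $3/4$.

**Scales.** A *scale* is a nondecreasing integer function $\lambda$, computable in time polynomial in $n$, such that $1\le\lambda(n)\le n$ and $\lambda(n^2)\ge2\lambda(n)$ for all large $n$. After rounding down, $\log n$, $\log n\log\log n$ and $n^\gamma$ for $0<\gamma\le1$ are examples. Polynomial padding multiplies $\lambda$ by at least any desired constant. For each scale we consider two statements.

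- $\mathrm{Learn}(\lambda)$: one algorithm, running in time polynomial in $n$, predicts every keyed circuit of size $n$ with at most $\lambda(n)$ key bits.
- $\mathrm{Sat}(\lambda)$: one algorithm, running in time polynomial in $n$, finds with probability at least $1/2$ a satisfying assignment for any satisfiable circuit with at most $n$ gates and $\lambda(n)$ inputs.

Both hold for $\lambda(n)=O(\log n)$ by exhaustive search. Neither mentions errors.

**One-way functions.** A polynomial-time function $f$ is an *exponentially hard one-way function* if, for some $c>0$ and all large $\ell$, no circuit of size $2^{c\ell}$ finds a preimage of $f(k)$ with probability more than $2^{-c\ell}$. Here $k$ is uniform in $\{0,1\}^\ell$.

### 2.3 Probabilistic tools

We use the Chernoff bounds stated in [16]. For $0\le\alpha\le1$, a binomial variable of mean $\mu$ is at most $(1-\alpha)\mu$ with probability at most $e^{-\alpha^2\mu/2}$. It is at least $(1+\alpha)\mu$ with probability at most $e^{-\alpha^2\mu/3}$.

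Draw $m$ examples from each malicious oracle, where $\beta\le\epsilon/48$. Say that $h$ *fits the sample within $\alpha$* if it misclassifies at most a fraction $\alpha$ of each half. The next two facts come from the argument for [16, Theorem 7].

**Fact F1.** A fixed $\epsilon$-bad hypothesis fits within $\epsilon/2$ with probability at most $e^{-\epsilon m/24}$.

**Fact F2.** A fixed $\epsilon/8$-good hypothesis fails to fit within $\epsilon/6$ with probability at most $2e^{-\epsilon m/1008}$.

For F1, each call to one of the two oracles is honest and misclassified with probability at least $3\epsilon/4$. For F2, each call is erroneous or misclassified with probability at most $7\epsilon/48$. These events are independent across calls whatever the adversary does, so the Chernoff bounds apply.

In the last two facts, $R$ is an independent uniformly random matrix over $GF(2)$ with $v$ rows.

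**Fact LH** (leftover hashing; see [11]). If no value of the random vector $V$ has probability above $2^{-v-2a}$, then $(R,RV)$ is within statistical distance $2^{-a}$ of uniform.

**Fact GL** (Goldreich and Levin [10]). Let $(k,y)$ be jointly distributed, with $k\in\{0,1\}^\ell$. Suppose a circuit of size $T$, given $y$ and $R$, distinguishes $Rk$ from a uniform string with advantage $\xi$. Then a circuit of size $T\cdot\mathrm{poly}(\ell,2^v/\xi)$ computes $k$ from $y$ with probability at least $1/\mathrm{poly}(\ell,2^v/\xi)$.

## 3 A hardest learnable class

In this section we define the class $U$ and show that it is easy to learn in the absence of malicious errors. Given $n$, let $q$ be the power of two with $200n\le q<400n$, and set

$$d=8q,\qquad M=nd.$$

A *node* is a nonempty binary string of length at most $n$. A *tree* is a set of nodes closed under taking nonempty prefixes.

We use a $dM$-wise independent family of functions $g(u,x)\in\{0,\ldots,q-1\}$, where $u$ is a node and $x\in\{0,1\}^n$. Concretely, encode $(u,x)$ injectively in a field $GF(2^v)$ with $2n+10\le v=O(n)$. Evaluate a random polynomial of degree less than $dM$ there, and keep $\log_2q$ bits. Such a $g$ can be sampled and evaluated in polynomial time.

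We say that $x$ *hits* $u$ if $g(u,x)=0$. We call $g$ *good* if, for every set $Y$ of $d$ points and every tree of $M$ nodes, more than half of the nodes are hit by some point of $Y$.

**Lemma 1** *A random $g$ is good with probability at least $1-2^{-M}$.*

**Proof:** There are at most $4^M$ trees of $M$ nodes. Indeed, add the empty string as a root, list the vertices in breadth-first order, and record which children are present at each of the first $M$ vertices. This determines the tree.

There are at most $2^{nd}=2^M$ choices of $Y$, and at most $2^M$ ways to choose $M/2$ nodes of a tree. For fixed choices, no point of $Y$ hits a chosen node with probability $(1-1/q)^{dM/2}\le e^{-4M}$. So $g$ fails to be good with probability at most $(16e^{-4})^M\le2^{-M}$. □

For a key $k$, define

$$\mathrm{hole}(g,k)=\{x: x\text{ hits some nonempty prefix of }k\}.$$

If $k$ has $\ell$ bits, then for every fixed $x$,

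$$\Pr_g[x\in\mathrm{hole}(g,k)]\le\frac{\ell}{200n}.\tag{1}$$

A *header* $z$ encodes a pair $(P,g)$, where $P$ is a keyed circuit of size $n$, as a string of fixed polynomial length. The domain $X_n$ consists of all pairs $(z,x)$ with $z$ a string of that length and $x\in\{0,1\}^n$. The class $U_n$ has two kinds of representations.

- A *table* lists fewer than $d$ points of $X_n$. These are its positive examples.
- A *triple* $(P,g,k)$ has $g$ good and $k$ a key for $P$. Its positive examples are the points $(z,x)$ such that $z$ encodes $(P,g)$, $P_k(x)=1$, and $x\notin\mathrm{hole}(g,k)$.

Let $\overline U$ be the larger class in which $g$ need not be good. Both classes are polynomially evaluatable, and $\overline U$ is recognizable. We do not claim that $U$ is recognizable. The definitions of [16] do not require this, and none of our algorithms has to test whether $g$ is good.

**Theorem 2** *The Vapnik-Chervonenkis dimension of $U_n$ is $\Theta(n)$. The class $U$ is learnable by $U$ in polynomial time from $O((n+\ln(1/\delta))/\epsilon)$ examples.*

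**Proof:** Tables shatter any $d-1$ points. Suppose $2d$ points were shattered. Some triple contains them all, so they share a header. Each of their at least $2^{2d-1}$ subsets of size at least $d$ must be cut out by a triple with that header. But there are at most $2^n$ such triples, a contradiction.

The algorithm draws $m=\lceil(2d+8\ln(2/\delta))/\epsilon\rceil$ examples from each oracle and proceeds as follows.

**Step 1.** If fewer than $d$ distinct positive examples occur, output their table.

**Step 2.** Otherwise read $(P,g)$ from their common header. Let $Y$ consist of the $x$-parts of $d$ distinct positive examples.

**Step 3.** Search the binary tree from the root down to the key length $\ell$ of $P$. Keep a node if no point of $Y$ hits it, and continue only below kept nodes.

**Step 4.** Among the kept nodes $k'$ of length $\ell$, output one for which $(P,g,k')$ is consistent with the sample.

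If Step 2 is reached, the target is a triple $(P,g,k)$. The kept nodes form a tree in which no node is hit. Since $g$ is good, this tree has fewer than $M$ nodes, so the search takes polynomial time. Since $Y$ avoids $\mathrm{hole}(g,k)$, the true key is kept. Step 4 therefore produces an output, and that output is $\epsilon$-bad with probability at most $2^ne^{-\epsilon m}\le\delta/2$.

The table of Step 1 accepts no negative example. Call a positive draw a *success* if it is a new point, or if the points unseen before it have total weight less than $\epsilon$. Given the past, each draw is a success with probability at least $\epsilon$. If Step 1 outputs an $\epsilon$-bad table, there were fewer than $d\le\epsilon m/2$ successes. This has probability at most $e^{-\epsilon m/8}\le\delta/2$. □

The sample size matches the lower bound of Ehrenfeucht et al. [8] within a constant factor. We next show that, unlike parity functions, $U$ can be learned from averages alone.

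**Theorem 3** *The class $U$ is learnable in polynomial time from statistical queries of tolerance $\tau=\epsilon/(8d)=\Theta(\epsilon/n)$. Hence it is polynomially learnable with classification noise at any rate below $1/2$.*

**Proof:** Search the bit strings encoding points of $X_n$, extending a prefix whenever its estimated $D^+$-weight is at least $2\tau$. At most $1/\tau$ prefixes of each length survive. We obtain a set $Z$ of positive examples that includes every point of weight at least $4\tau$. If the estimated weight of $Z$ is at least $1-3\epsilon/4$, output $Z$, which is then $\epsilon$-good.

Otherwise the weight outside $Z$ exceeds $\epsilon/2$. Let $Q$ be $D^+$ conditioned on lying outside $Z$. Every point has $Q$-weight below $4\tau/(\epsilon/2)=1/d$. So the target is a triple, and we read its header with one query per bit.

The distributions whose weights are all at most $1/d$ form a polytope. Its vertices are the uniform distributions on $d$ points, so $Q$ is a mixture of these. Since $g$ is good, every tree $\mathcal T$ of $M$ nodes satisfies

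$$\sum_{u\in\mathcal T}\Pr_{(z,x)\sim Q}[x\text{ hits }u]>\frac{M}{2d}.$$

Thus some node of $\mathcal T$ is hit with $D^+$-probability greater than $\epsilon/(4d)=2\tau$.

Now perform Step 3 above, keeping a node if its estimated probability of being hit is at most $\tau$. Fewer than $M$ nodes are kept, and the true key is among them. Output a kept key whose triple has both estimated errors at most $\tau$. The true key passes this test, and any key that passes gives an $\epsilon$-good triple. □

## 4 Making efficient learning error-tolerant

We now show that any saving over exhaustive search yields a larger error rate for all learnable classes. The first step describes the choice of error-free examples by a short key.

**Lemma 4** *Let $A$ learn $C$ by $H$ in polynomial time. Let $s=S_A(\epsilon/8,1/2)$, let $1\le t\le s$ be an integer, and let $\beta\le t/(8s)$. From the malicious oracles one can construct in polynomial time a circuit that maps each $k\in\{0,1\}^{8t}$ to a string $h_k$. With probability at least $1/3$, some $h_k$ is an $\epsilon/8$-good member of $H$.*

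**Proof:** Draw $8t$ blocks, each containing $r=\lceil s/t\rceil\le2s/t$ examples from each oracle. Also draw coins for $A$. The circuit reads $k$ as a subset of the blocks and runs $A$, within its time bound, on the first $t$ blocks of that subset. If this is impossible it returns a default string.

A block contains no error with probability at least $1-2r\beta\ge1/2$. So at least $t$ blocks are error-free with probability at least $1-e^{-9t/8}>2/3$. Let $k$ mark the error-free blocks. This key depends only on the error coins, so the examples it selects are independent draws from the target distributions. On them $A$ succeeds with probability at least $1/2$. □

We cannot apply $\mathrm{Learn}(\lambda)$ to the hypotheses $h_k$ directly, because none of them need equal the target and the examples contain errors. The next two lemmas deal with this without lengthening the key. The first uses a hybrid argument of the kind that relates learning to refutation [17, 19]. The second is a standard form of boosting [13, 14]. By padding, we may assume in both that $n$ exceeds any fixed constant.

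**Lemma 5** *Assume $\mathrm{Learn}(\lambda)$, and let $\tau=1/(10n+5)$. Let $P$ be a keyed circuit of size $n$ with at most $\lambda(n)$ key bits. Suppose we can sample distributions $Q_1,Q_0$ such that $Q_1(P_k)\ge3/5$ and $Q_0(P_k)\le2/5$ for some $k$. Then in time polynomial in $n$ we can produce a circuit $\psi$ that, with probability at least $\tau/2$, satisfies $Q_1(\psi)-Q_0(\psi)\ge\tau$.*

**Proof:** Let $b=2n+1$. Let $P'(k,x_1,\ldots,x_b)$ be the majority of the values $P(k,x_i)$. This circuit has polynomial size and the same key length. Run the predictor on $P'$, answering $POS$ from the product distribution $Q_1^b$ and $NEG$ from $Q_0^b$.

By Hoeffding's inequality, $P'_k$ misclassifies each such example with probability at most $\zeta=e^{-b/50}$. Conditioning on correct classification gives legal target distributions, each within distance $\zeta$ of the one we use. The predictor draws only polynomially many examples. So with probability at least $3/4-o(1)\ge1/2$ it returns a circuit $h$ with

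$$Q_1^b(h)-Q_0^b(h)\ge\tfrac12-2\zeta\ge\tfrac25.$$

Choose $i$ uniformly from $\{1,\ldots,b\}$. Fix the arguments of $h$ before position $i$ by draws from $Q_1$, and those after it by draws from $Q_0$. Call the resulting circuit $\psi$. By telescoping, the expectation of $Q_1(\psi)-Q_0(\psi)$ is at least $2/(5b)=2\tau$. This difference never exceeds 1, so it is at least $\tau$ with probability at least $\tau$. □

**Lemma 6** *Assume $\mathrm{Learn}(\lambda)$, and let $P$ be as in Lemma 5. Suppose some $P_k$ fits a given sample of $m$ positive and $m$ negative examples within $\alpha>0$. Then in time polynomial in $n$, $m$ and $1/\alpha$ we can find, with probability at least $1/2$, a circuit that fits the sample within $3\alpha$. Its size is polynomial in $n$ and $1/\alpha$, independently of $m$.*

**Proof:** Let $\mathbf E_+$ and $\mathbf E_-$ denote averages over the two halves of the sample. Put $w(v)=\min(1,\max(0,1-v))$ and $\phi(v)=\int_v^\infty w(u)\,du$. We maintain a real function $F$ on instances, initially zero, and define

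$$\Phi=\mathbf E_+\phi(F)+\mathbf E_-\phi(-F),\qquad W^+=\mathbf E_+w(F),\qquad W^-=\mathbf E_-w(-F),$$

$$\Gamma(\psi)=\mathbf E_+[w(F)\psi]-\mathbf E_-[w(-F)\psi].$$

Initially $\Phi=1$, and always $\Phi\ge0$. If $W^+$ and $W^-$ are both at most $3\alpha$, output the hypothesis "$F(x)>0$". Each misclassified example has weight 1, so this hypothesis fits within $3\alpha$.

Otherwise we find $\psi$ with $|\psi|\le1$ and $\Gamma(\psi)\ge\alpha\tau$. If $|W^+-W^-|\ge\alpha\tau$, one of the constants $\pm1$ serves.

If not, both $W^+$ and $W^-$ exceed $5\alpha/2$. Let $Q_1$ be the positive half of the sample weighted in proportion to $w(F)$. Let $Q_0$ be the negative half weighted in proportion to $w(-F)$. Under each of them, $P_k$ errs with probability at most $\alpha/(5\alpha/2)=2/5$. Repeat Lemma 5 until $Q_1(\psi)-Q_0(\psi)\ge\tau$, a condition that we can check exactly. Then

$$\Gamma(\psi)=W^+\bigl(Q_1(\psi)-Q_0(\psi)\bigr)+(W^+-W^-)\,Q_0(\psi)\ge\alpha\tau.$$

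Replace $F$ by $F+\sigma\psi$, where $\sigma=\alpha\tau/2$. Since $\phi'=-w$ is 1-Lipschitz, $\Phi$ falls by at least $\sigma\Gamma(\psi)-\sigma^2\ge\sigma^2$. So there are at most $1/\sigma^2$ rounds, and the output is a threshold of at most that many circuits of size polynomial in $n$. Allowing $O(\tau^{-1}\ln(1/\sigma))$ repetitions in each round keeps the total probability of failure below $1/2$. □

**Theorem 7** *Let $A$, $s$ and $t$ be as in Lemma 4, and let $\beta\le\min(\epsilon/48,\,t/(8s))$. Then $C$ is learnable with malicious error rate $\beta$*

1. *in time $2^{8t}$ times a polynomial;*
2. *in polynomial time, if $t=\lambda(s)$ and $\mathrm{Learn}(\lambda)$ holds;*
3. *by $H$ in polynomial time, if $t=\lambda(s)$, $H$ is recognizable and $\mathrm{Sat}(\lambda)$ holds.*

**Proof:** We make up to $J=\lceil12\ln(2/\delta)\rceil$ trials. A trial applies Lemma 4, draws $m$ fresh examples from each oracle, and searches for a hypothesis that fits them within $\epsilon/2$. We output the first hypothesis found.

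For part 1, the search tries every key. For part 2, it applies Lemma 6 to $P(k,x)=h_k(x)$ with $\alpha=\epsilon/6$. For part 3, it applies the satisfiability algorithm to the circuit that accepts $k$ when $h_k$ lies in $H$ and fits the fresh sample within $\epsilon/2$. In the last two cases, polynomial padding brings the $8\lambda(s)$ key bits within the permitted number.

In each case the output is described by at most $R$ bits, where $R$ is a polynomial that does not depend on $m$. Take $m$ to be a large constant times $(R+\ln(J/\delta))/\epsilon$. By Fact F1, an $\epsilon$-bad hypothesis is output with probability at most $\delta/2$.

Whatever happened in earlier trials, Lemma 4 supplies an $\epsilon/8$-good $h_k$ with probability at least $1/3$. By Fact F2, it fits the fresh sample within $\epsilon/6$ with probability at least $1/2$. The search then succeeds with probability at least $1/2$. So all trials fail with probability at most $(11/12)^J\le\delta/2$. □

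Part 1 with $t=O(\ln s)$ recovers the theorem of Kearns and Li.

## 5 Limits on general error tolerance

Section 4 obtained larger error rates from faster ways of handling short keys. We now prove that there is no other way to obtain them for all classes. The reduction loses only a constant factor in the rate, which is what allows us to determine the logarithm.

**Theorem 8** *Let $\epsilon\le1/8$ and $1\le\ell\le n$. Suppose $A$ learns $U_n$ in time $T$, with accuracy parameter $\epsilon$ and $\delta=1/10$, and tolerates malicious error rate $\epsilon\ell/n$. Then an algorithm $B$, obtained uniformly from $A$ and running in time polynomial in $T$, $n$ and $1/\epsilon$, predicts every keyed circuit of size $n$ with $\ell$ key bits.*

**Proof:** The algorithm $B$ is given $P$ and error-free oracles for $P_k$, with distributions $D^+$ and $D^-$. It chooses $g$ at random and forms the header $z$ of $(P,g)$. It draws one point $x^+$ from $D^+$ and one point $x^-$ from $D^-$, and then runs $A$.

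A call for a positive example is answered by $(z,x)$, where $x$ is a fresh draw from $D^+$ with probability $8\epsilon$ and is $x^+$ otherwise. Call this distribution $I^+$. Negative examples come from the analogous distribution $I^-$. When $A$ returns $h$, the algorithm $B$ returns $h'(x)=h(z,x)$.

Let $\mu$ be the $D^+$-weight of $\mathrm{hole}(g,k)$. Consider the three conditions

$$g\text{ is good},\qquad x^+\notin\mathrm{hole}(g,k),\qquad\mu\le\frac{\ell}{10n}.$$

By Lemma 1, inequality (1) and Markov's inequality, they all hold except with probability $2^{-M}+1/200+1/20<1/10$. Fix $g$, $x^+$ and $x^-$ for which they hold, and regard the triple $c=(P,g,k)$ as the target of $A$.

The distribution $I^-$ is supported on negative examples of $c$. The distribution $I^+$ is supported on positive examples of $c$, apart from weight $\nu=8\epsilon\mu\le\epsilon\ell/n$ in the hole. Let $J^+$ be $I^+$ conditioned on avoiding the hole. Then $I^+$ is exactly what a malicious oracle of rate $\nu$ produces from $J^+$, when the adversary draws its errors from the part of $I^+$ inside the hole. On negative calls the adversary draws from $I^-$.

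Hence, with probability at least $9/10$, the hypothesis $h$ is $\epsilon$-good for $J^+$ and $I^-$. In that case

$$8\epsilon\,D^-(h')\le I^-(h)<\epsilon$$

and

$$8\epsilon\Pr_{x\sim D^+}[h'(x)=0\text{ and }x\notin\mathrm{hole}(g,k)]\le1-J^+(h)<\epsilon.$$

So the two errors of $h'$ are below $1/8$ and $1/8+\mu<1/4$. The total probability of success is at least $4/5$. □

From now on, statements about $U$ take $\delta=1/10$, and take $\epsilon=1/8$ unless $\epsilon$ is mentioned. An asymptotic rate must be tolerated for all large $n$.

**Theorem 9** *For every scale $\lambda$, the following are equivalent.*

*(a) Whenever $A$ is a polynomial-time learning algorithm for a class $C$, and $s=S_A(\epsilon/8,1/2)$, the class $C$ is polynomially learnable with malicious error rate $\Omega(\min(\epsilon,\lambda(s)/s))$.*

*(b) The class $U_n$ is polynomially learnable with malicious error rate $\Omega(\lambda(n)/n)$.*

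*(c) $\mathrm{Learn}(\lambda)$ holds.*

**Proof:** The algorithm of Theorem 2 has $n\le s=O(n)$ for constant $\epsilon$, so (a) implies (b).

Assume (b) with rate $c\lambda(n)/n$, where $c>0$. Given a keyed circuit of size $n$ with $\ell\le\lambda(n)$ key bits, pad it to a sufficiently large size $N=n^{O(1)}$ with $8c\lambda(N)\ge\lambda(n)$. The rate tolerated for $U_N$ is then at least $\ell/(8N)$, and Theorem 8 gives (c).

Finally, (c) implies (a) by part 2 of Theorem 7. □

Thus an improvement for the one class $U$ carries over to every learnable class. An improvement by a polynomial factor has much stronger consequences.

**Corollary 10** *For every constant $0<\gamma<1$, the following are equivalent.*

*(a) The class $U_n$ is polynomially learnable with malicious error rate $n^{\gamma-1}$.*

*(b) Every polynomially evaluatable class is polynomially learnable without errors.*

*(c) Every polynomially evaluatable class is polynomially learnable with malicious error rate $\epsilon/48$.*

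*All three are false if one-way functions exist.*

**Proof:** Clearly (c) implies (a) and (b). By Theorem 9, (a) gives $\mathrm{Learn}(\lfloor n^\gamma\rfloor)$, and padding then gives $\mathrm{Learn}(n)$. Statement (b), applied to the class of circuits of size $n$, also gives $\mathrm{Learn}(n)$.

Now assume $\mathrm{Learn}(n)$. The evaluation algorithm of any class is a keyed circuit of polynomial size whose key is the representation. One key has no error at all. Using this circuit in place of Lemma 4 in the proof of part 2 of Theorem 7 gives (c).

One-way functions give pseudorandom functions [9, 11], and these contradict (b) [9, 20]. □

To determine the logarithm, we need keyed circuits whose hardness is exponential in the key length. The general construction of pseudorandom functions from one-way functions lengthens the key polynomially, which would lose the bound. We avoid this by encrypting a long key under a short one and placing the ciphertext in the circuit.

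The next lemma follows the hashing construction of Håstad et al. [11]. It relies on the fact that our keys need not be efficiently samplable.

**Lemma 11** *Assume that exponentially hard one-way functions exist. There is a constant $\kappa_0>0$ such that the following holds for all large $\ell$, with $a=\lfloor\kappa_0\ell\rfloor$. There are a nonempty set $W\subseteq\{0,1\}^\ell$ and a circuit $G(r,k)$ of size polynomial in $\ell$ with $\ell+1$ outputs. For uniform $r$ and for $k$ uniform in $W$, no circuit of size $2^a$ distinguishes $(r,G(r,k))$ from a uniform string with advantage above $3\cdot2^{-a}$.*

**Proof:** Let $f$ be the one-way function, restricted to $\{0,1\}^\ell$, with its outputs encoded at a fixed length. For $0\le j\le\ell$, consider the inputs whose image has at least $2^j$ and fewer than $2^{j+1}$ preimages. For some $j$ these form at least a fraction $1/(\ell+1)$ of all inputs. Let $W$ be this set.

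Let $r$ consist of random matrices $R_1,R_2,R_3$ with $\max(0,j-2a)$, $6a$ and $\max(0,\ell-j-3a)$ rows. The string

$$(R_1k,\ R_2k,\ R_3f(k))$$

has at least $\ell+a$ bits. Let $G(r,k)$ be its first $\ell+1$ bits.

We first show that $k$ is hard to compute from $y=(f(k),R_1,R_1k)$. Suppose a circuit does so with probability $p$. If it is given a uniform string in place of $R_1k$, it outputs $k$ with probability at least $2^{-j}p$. Its output is now independent of $k$ given $f(k)$, and $k$ is uniform among at least $2^j$ preimages. So it outputs some preimage with probability at least $p$. It therefore inverts $f$ on a uniform input with probability at least $p/(\ell+1)$.

We now replace the three parts by uniform strings, one at a time.

First replace $R_2k$. If this changed the acceptance probability of a circuit of size $2^a$ by more than $2^{-a}$, Fact GL would give a circuit of size $2^{O(a)}$ that computes $k$ from $y$ with probability $2^{-O(a)}$. For small enough $\kappa_0$ this contradicts the hardness of $f$.

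Next replace $R_1k$. By Fact LH, applied conditionally on $f(k)$, this costs at most $2^{-a}$.

Finally, no value of $f(k)$ has probability above $(\ell+1)2^{j+1-\ell}\le2^{j+a-\ell}$. By Fact LH, replacing $R_3f(k)$ also costs at most $2^{-a}$. □

**Lemma 12** *Assume that exponentially hard one-way functions exist. There are constants $\kappa>0$ and $b\ge1$ such that, for all large $\ell$, no probabilistic circuit of size $2^{\kappa\ell}$ predicts all keyed circuits of size $\ell^b$ with $\ell$ key bits.*

**Proof:** Apply the constructions of [9, 11] with a polynomially larger security parameter. They give polynomial-time functions $F_w:\{0,1\}^\ell\to\{0,1\}$, with keys $w$ of length $L=\ell^{O(1)}$, that no oracle circuit of size $2^\ell$ distinguishes from a random function with advantage $1/10$.

Choose $w$ and $r_1,\ldots,r_L$ uniformly, and choose $k_0,\ldots,k_L$ uniformly from $W$, all independently. Set

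$$e_i=G(r_i,k_{i-1})\oplus(k_i,w_i),\qquad1\le i\le L.$$

The keyed circuit $P$ contains all the $r_i$ and $e_i$. It treats its key as $k_0$ and decrypts $e_1,\ldots,e_L$ in turn to obtain $w$. It accepts the instance $(y,v)$ when $F_w(y)=v$. Its size is at most $\ell^b$ for a constant integer $b$. For the target $P_{k_0}$, let $D^+$ and $D^-$ be the distributions of $(y,F_w(y))$ and $(y,1-F_w(y))$, with $y$ uniform.

Suppose a predictor of size $2^{\kappa\ell}$ exists. Consider the experiment that runs it to obtain $h$, draws $\ell$ fresh uniform points $y$, and accepts if the average of

$$h(y,F_w(y))-h(y,1-F_w(y))$$

is at least $1/4$. For a $1/4$-good $h$ each term has mean above $1/2$. So the experiment accepts with probability at least $3/4-o(1)$. Given the $r_i$, the $e_i$ and access to $F_w$, it is computed by a circuit of size $2^{O(\kappa\ell)}$. For small $\kappa$ this is below the size bounds for both $G$ and $F$.

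Replace $e_1,\ldots,e_L$ by uniform strings, in that order. When $e_i$ is replaced, $k_{i-1}$ appears nowhere else in the experiment, and all variables other than $r_i$ and $k_{i-1}$ can be fixed by averaging. By Lemma 11, the acceptance probability changes by at most $3L2^{-a}=o(1)$ in total.

Now $P$ is independent of $w$. We may therefore replace $F_w$ by a random function, at a cost of at most $1/10$. With probability $1-o(1)$, the $\ell$ fresh points are distinct and did not occur among the predictor's examples. The terms of the average are then independent and have mean zero. So the experiment accepts with probability $o(1)$, a contradiction. □

**Theorem 13** *Assume that exponentially hard one-way functions exist. Then there is a constant $\rho>0$ with the following properties.*

1. *For every polynomial-time algorithm $A$ there is a constant $K$ such that, for all large $n$ and all $2^{-n^\rho}\le\epsilon\le1/8$,*
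$$E_{MAL}(U_n,A)\le K\,\frac{\epsilon}{n}\ln\frac{n}{\epsilon}.$$
*In the same range, some polynomial-time algorithm tolerates rate $\Omega((\epsilon/n)\ln(n/\epsilon))$.*

2. *For $\epsilon=1/8$ and a given integer $\ell\le n^\rho$ with $\ell=\omega(\ln n)$, the time needed to learn $U_n$ with malicious error rate $\ell/(8n)$ is $2^{\Theta(\ell)}$.*

**Proof:** Take $\kappa$ and $b$ from Lemma 12, and let $\rho=1/(2b)$.

For part 1, the algorithm $B$ of Theorem 8 can be simulated by a probabilistic circuit of size $(n/\epsilon)^c$, where $c\ge1$ depends only on $A$. Put $\ell=\lceil(c/\kappa)\log_2(n/\epsilon)\rceil$. Then $\ell=O(n^\rho)$, so $\ell^b\le n$ for large $n$. If $A$ tolerated rate $\epsilon\ell/n$, this circuit would contradict Lemma 12. The matching algorithm comes from Theorem 2 and part 1 of Theorem 7, with $t=\lceil\ln(n/\epsilon)\rceil$.

For part 2, an algorithm with running time $T$ gives a predictor of size $(nT)^{O(1)}$. By Lemma 12 this exceeds $2^{\kappa\ell}$, so $T=2^{\Omega(\ell)}$. Part 1 of Theorem 7, with $t=\lceil\ell s/n\rceil=O(\ell)$, gives time $2^{O(\ell)}$. □

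Under the same assumption, Theorems 3 and 13 show that Decatur's rate $\Omega(\tau)$ for statistical query algorithms [6] cannot in general be improved by more than a logarithmic factor.

The conversion of Kearns and Li returns one of the original algorithm's hypotheses. For conversions that keep the hypothesis class in this way, satisfiability takes the place of learning.

**Theorem 14** *For every scale $\lambda$, the following are equivalent.*

*(a) Whenever $A$ learns $C$ by a recognizable class $H$ in polynomial time, and $s=S_A(\epsilon/8,1/2)$, the class $C$ is polynomially learnable by $H$ with malicious error rate $\Omega(\min(\epsilon,\lambda(s)/s))$.*

*(b) The class $U_n$ is polynomially learnable by $\overline U_n$ with malicious error rate $\Omega(\lambda(n)/n)$.*

*(c) $\mathrm{Sat}(\lambda)$ holds.*

**Proof:** Theorem 2 shows that (a) implies (b). Part 3 of Theorem 7 shows that (c) implies (a).

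Assume (b), and let $\varphi$ be a satisfiable circuit with at most $n$ gates and $\ell\le\lambda(n)$ inputs. Choose a sufficiently large $N=n^{O(1)}$ for which the tolerated rate is at least $\ell/(8N)$. Let $P(k,x)=\varphi(k)\wedge x_1$, regarded as a keyed circuit of size $N$.

Let $D^+$ be uniform on $\{x\in\{0,1\}^N:x_1=1\}$, and let $D^-$ be concentrated on $0^N$. These are legal target distributions for every satisfying $k$, and we can sample them without knowing one.

Run the algorithm $B$ of Theorem 8. With probability at least $3/4$, the hypothesis $h\in\overline U_N$ accepts more than $\frac34\cdot2^{N-1}$ points with header $z$. This is more than a table can hold, so $h$ is a triple $(P,g,k')$. Since it accepts some point, $\varphi(k')=1$. □

**Corollary 15** *For every constant $0<\gamma<1$, the class $U_n$ is polynomially learnable by $\overline U_n$ with malicious error rate $n^{\gamma-1}$ if and only if $NP=RP$. If it is so learnable with rate $\omega((\ln n)/n)$, then the randomized Exponential Time Hypothesis fails.*

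**Proof:** By padding, $\mathrm{Sat}(\lfloor n^\gamma\rfloor)$ implies $NP=RP$. By self-reduction, $NP=RP$ implies $\mathrm{Sat}(n)$. Theorem 14 now gives the first claim.

For the second, fix any constant $K$. Given a 3CNF formula on $\ell$ variables, apply the preceding proof with $N=\lceil2^{\ell/K}\rceil$. For large $\ell$ the tolerated rate exceeds $\ell/(8N)$. So satisfiability is decided in randomized time $2^{O(\ell/K)}$, where the implied constant does not depend on $K$. □

Figure 1 collects these results.

| Malicious error rate for $U_n$ | Arbitrary hypotheses | Hypotheses from $\overline U_n$ |
|---|---|---|
| $O((\ln n)/n)$ | achievable | achievable |
| $\omega((\ln n)/n)$ | impossible if exponentially hard one-way functions exist | impossible under the randomized Exponential Time Hypothesis |
| $\Omega(\lambda(n)/n)$, $\lambda$ a scale | achievable iff $\mathrm{Learn}(\lambda)$ | achievable iff $\mathrm{Sat}(\lambda)$ |
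| $n^{\gamma-1}$, $0<\gamma<1$ | achievable iff all polynomially evaluatable classes are polynomially learnable | achievable iff $NP=RP$ |

Figure 1: Polynomial-time malicious error rates for $U_n$ with $\epsilon=1/8$. Without errors, $\Theta(n)$ examples are necessary and sufficient.
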